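# Short Proofs of Gap Reduction for Convex Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Δ-Bisection and Δ-Secant are two line searches for convex functions due to Orseau and Hutter (2023). Both query the middle of the $x^*$-gap, the interval to which the data confine the minimum. Their main guarantees are that Δ-Bisection at least halves this gap at each iteration, with an exact formula for the ratio, and that Δ-Secant at least halves it every two iterations. Each of the original proofs has three cases.

We prove both guarantees without these cases. For Δ-Bisection, a single affine map gives the exact ratio. For Δ-Secant, the gap has room for only one queried point in its interior, so one of any two consecutive queries cuts it.

We also make the dependence on the repulsion parameter of Δ-Secant explicit, and we treat tied function values, on which the two original descriptions of the gap disagree.

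## 1 Introduction

We study the minimization of a convex function on an interval with few queries. For unimodal functions, the classical methods keep a bracket around the best point found so far (Kiefer, 1953). Convexity can shorten this bracket. Witzgall (1972) used this to improve Fibonacci search. Den Boef and den Hertog (2007) used it to improve golden-section search, and also gave a method that halves the uncertainty in the optimal *value* every two queries. Orseau and Hutter (2023), cited below as OH, query the middle of the shortened bracket. Their main result is the pair of gap-reduction guarantees announced in their abstract, Theorems 1 and 10. We reprove both. The original proofs are elementary, and they are the only ones we know of.

With gradients, the algorithm is Δ-Bisection. OH reduce by symmetry, exclude some configurations, and obtain the ratio in the three remaining ones by proportionality, with one figure for each. Proportionality is their idea and we keep it. We observe that the values needed can be identified without knowing which configuration has occurred, so one calculation suffices.

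Without gradients, the algorithm is Δ-Secant. OH note that the gaps are nested, then branch on whether each of two queries improves on the best value. We keep the nesting and replace the branching by a pigeonhole argument. It rests on the familiar invariant of Kiefer's bracket, that at most one queried point lies inside.

The statement for Δ-Secant needs one clarification. OH describe its gap both as a set (their Eqs. (4)–(5)) and by the five-point formula that their algorithm evaluates (their Eq. (6)). The two agree unless the lowest queried value is tied. We prove the theorem for the gap that the algorithm computes, ties included, and hence for the set description when there is no tie. With ties, the claim for the set description is false (Appendix A).

No result of OH is used in our proofs.

## 2 Notation and Background

Let $f:[x^{\rm left},x^{\rm right}]\to\mathbb R$ be convex, and let $y^{\rm tol}\ge0$ be a tolerance. For nonempty $S\subseteq\mathbb R$, write $|S|=\sup S-\inf S$. The projections of a region $\Delta\subseteq\mathbb R^2$ on the two axes are its $x^*$-gap $\Delta^x$ and its $y^*$-gap $\Delta^y$. The query of iteration $t$ is $x^q_t$, and $y^q_t=f(x^q_t)$.

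The *tangent* at $a$ is the line $x\mapsto f(a)+f'(a)(x-a)$, where $f'(a)\in\mathbb R$ is the subgradient returned by the query. The *secant* $f^{ab}$ is the line through $(a,f(a))$ and $(b,f(b))$, for $a<b$. By convexity, a tangent is at most $f$ everywhere, and $f^{ab}\le f$ outside $(a,b)$.

## 3 Gap reduction for 1-d convex minimization

We treat Δ-Bisection first and Δ-Secant second. The two arguments are independent.

### 3.1 Δ-Bisection: One affine map

At iteration $t$ the algorithm holds a bracket $B_t$, initially $[x^{\rm left},x^{\rm right}]$, and the tangents at its two ends. Let $x^{\rm low}_t$ be an end with the smaller function value, and let $y^{\rm low}_t$ be that value. Let $f^{\rm low}_t$ be the tangent at this end and $f^{\rm high}_t$ the tangent at the other. The optimality region is

$$\Delta_t=\big\{(x,y) \mid x\in B_t,\ \max\{f^{\rm low}_t(x),f^{\rm high}_t(x)\}\le y\le y^{\rm low}_t\big\}.$$

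The algorithm stops if $|\Delta^y_t|\le y^{\rm tol}$. Otherwise it queries the midpoint $x^q_t$ of $\Delta^x_t$. This point replaces the left end of the bracket if $f'(x^q_t)<0$, and the right end otherwise.

Suppose $|\Delta^y_t|>0$. Then at some point of $B_t$ both tangents are strictly below $y^{\rm low}_t$, while each is at least $y^{\rm low}_t$ at its own end. Therefore:

> $(\ast)$ Each tangent strictly decreases from its own end of $B_t$ to the other end. The gap $\Delta^x_t$ has positive length, and each of its ends is the point where the tangent from that side equals $y^{\rm low}_t$.

**Theorem 1 (Exact ratio for Δ-Bisection; OH, Theorem 1).** Suppose that iteration $t\ge1$ makes a query and that $|\Delta^y_{t+1}|>y^{\rm tol}$. Then

$$\frac{|\Delta^x_{t+1}|}{|\Delta^x_t|}=\frac12\cdot\frac{y^{\rm low}_{t+1}-z_t}{\max\{y^q_t,y^{\rm low}_t\}-z_t}\le\frac12,\qquad\text{where } z_t=f^{\rm high}_{t+1}(x^{\rm low}_{t+1}).$$

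*Proof.* Property $(\ast)$ holds at $t$ and at $t+1$. Write $u=x^{\rm low}_{t+1}$ and $h=f^{\rm high}_{t+1}$, and let $J=\Delta^x_t\cap B_{t+1}$ be the half of the old gap that is kept.

The new tangent rises toward the discarded end of $B_t$, so $f\ge y^q_t$ at that end. Hence

$$f(u)=y^{\rm low}_{t+1}=\min\{y^q_t,y^{\rm low}_t\}.\tag{1}$$

Since all tangents are at most $f$, it follows that $u$ lies in both $J$ and $\Delta^x_{t+1}$.

By $(\ast)$, the new tangent has maximum $y^q_t$ on $J$, and the retained tangent has maximum $y^{\rm low}_t$ on $J$. These two tangents are $f^{\rm low}_{t+1}$ and $h$, in some order. The maximum of $f^{\rm low}_{t+1}$ on $J$ is $f(u)$, which is the smaller of the two numbers by (1). So the maximum of $h$ on $J$ is the larger.

On $B_{t+1}$, the line $h$ is smallest at $u$, where it equals $z_t$. Thus

$$h(J)=\big[z_t,\ \max\{y^q_t,y^{\rm low}_t\}\big],\qquad h(\Delta^x_{t+1})=\big[z_t,\ y^{\rm low}_{t+1}\big].$$

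A nonconstant affine map preserves ratios of lengths, and $|J|=\frac12|\Delta^x_t|$. This gives the equality, and (1) gives the inequality. ∎

**Remark 2 (Other queries).** The midpoint enters only through $|J|$. For any query interior to $\Delta^x_t$, the same formula holds with $|J|/|\Delta^x_t|$ in place of $\frac12$.

### 3.2 Δ-Secant: One interior point

#### 3.2.1 The gap and the algorithm

Let $P$ be the finite set of queried $x$-coordinates, including $x^{\rm left}$ and $x^{\rm right}$. Let $x^{\rm low}(P)$ minimize $f$ on $P$, with value $y^{\rm low}(P)$. Ties are broken by any fixed order, such as oldest first or leftmost first. The optimality region is

$$\Delta(P)=\big\{(x,y)\mid x\in[x^{\rm left},x^{\rm right}],\ y\le y^{\rm low}(P),\ f^{ab}(x)\le y\text{ for all }a<b\text{ in }P\text{ with }x\notin(a,b)\big\}.$$

It contains $(x^{\rm low}(P),y^{\rm low}(P))$, and it can only shrink when points are added to $P$.

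Call $x$ *hidden* if some $b\in P$ lies strictly between $x$ and $x^{\rm low}(P)$. Let the gap $G(P)$ be the smallest closed interval containing the points of $\Delta^x(P)$ that are not hidden.

If $b$ hides $x$ and $f(b)>y^{\rm low}(P)$, then the secant through $x^{\rm low}(P)$ and $b$ exceeds $y^{\rm low}(P)$ at $x$, so $x\notin\Delta^x(P)$ anyway. Hence

$$G(P)=[\inf\Delta^x(P),\ \sup\Delta^x(P)]\quad\text{if the lowest value on $P$ is not tied.}\tag{2}$$

With or without ties, $G(P)$ is the interval given by the five-point formula of OH. Appendix B checks this; the argument below does not need the formula.

Fix the repulsion parameter $\varepsilon\in(0,\frac12)$, start with $P_1=\{x^{\rm left},x^{\rm right}\}$, and write $G_t=G(P_t)$. Δ-Secant stops if $|\Delta^y(P_t)|\le y^{\rm tol}$. Otherwise, with $m_t$ the midpoint of $G_t$, it sets

$$x^q_t=\begin{cases}m_t&\text{if }m_t\notin P_t,\\ m_t+\varepsilon|G_t|&\text{if }m_t\in P_t,\end{cases}\qquad P_{t+1}=P_t\cup\{x^q_t\}.$$

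**Lemma 3 (Bracket invariants).**

1. No point of $P_t$ other than $x^{\rm low}(P_t)$ is interior to $G_t$.
2. $G_{t+1}\subseteq G_t$.

*Proof.* Any other point of $P_t$ hides everything beyond it, which gives the first claim. For the second, $\Delta^x(P_{t+1})\subseteq\Delta^x(P_t)$, so it suffices to show that hidden points stay hidden. If $x^{\rm low}$ moves, it moves to $x^q_t$, an interior point of $G_t$. By the first claim it neither reaches nor crosses another point of $P_t$ on the way. ∎

#### 3.2.2 Halving in two queries

**Theorem 4 (Two-query reduction for Δ-Secant; OH, Theorem 10).** Suppose that iterations $t\ge1$ and $t+1$ both make a query. Then

$$|G_{t+2}|\le\left(\tfrac12+\varepsilon\right)|G_t|.$$

In particular, the factor is $\frac12$ in the limit $\varepsilon\to0$ taken by OH. It is also $\frac12$ for every $\varepsilon$ if both queries are midpoints.

*Proof.* By nesting we may assume $|G_{t+1}|>0$. The two candidates for $x^q_{t+1}$ are then distinct interior points of $G_{t+1}$. At most one of them is in $P_{t+1}$, so the algorithm queries a new point.

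Thus $x^q_t$ and $x^q_{t+1}$ are distinct points of $P_{t+2}$. By Lemma 3, one of them, say $x^q_s$, is not interior to $G_{t+2}$. The interval $G_{t+2}\subseteq G_s$ therefore lies in one of the two pieces into which $x^q_s$ cuts $G_s$, and

$$|G_{t+2}|\le\left(\tfrac12+\varepsilon\right)|G_s|\le\left(\tfrac12+\varepsilon\right)|G_t|.$$

The term $\varepsilon$ is absent if $x^q_s=m_s$. ∎

**Remark 5 (The set description).** We always have $|G_t|\le|\Delta^x(P_t)|$. So by (2), the same bounds hold for $|\Delta^x(P_{t+2})|$ in terms of $|\Delta^x(P_t)|$ whenever the lowest value on $P_{t+2}$ is not tied.

**Remark 6 (Repeated queries).** OH also interpret $\varepsilon\to0$ as saying that a repeated query returns a tangent at $m_s=x^{\rm low}(P_s)$. Under this reading the factor is again $\frac12$. Such a tangent is at least $y^{\rm low}(P_s)$ on one half of $G_s$, and that half is discarded at once. If neither query is repeated, the proof above applies with two midpoints.

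## 4 Conclusion

Neither guarantee requires following the possible outcomes of a query. For Δ-Bisection, the tangent at the higher end maps the kept half of the old gap, and the new gap, onto the two intervals whose lengths appear in the formula. For Δ-Secant, a gap that failed to halve would contain two queried midpoints in its interior, where there is room for only one.

## Appendix

### A A counterexample with tied values

Take $f(x)=\max\{0,4|x|-3\}$ on $[-1,1]$, and $y^{\rm tol}<1$. Then $|\Delta^x(P_1)|=2$ and the first query is $0$. For $P_2=\{-1,0,1\}$, the only secant constraint at a point with $0<|x|<1$ is $y\ge-|x|$. So $|\Delta^y(P_2)|=1$, and a second query is made.

Since $f^{ab}\le f$ outside $(a,b)$, every minimizer of $f$ belongs to $\Delta^x(P)$ for every $P$. The minimizers fill $[-\frac34,\frac34]$, so for every $\varepsilon$,

$$|\Delta^x(P_3)|\ge\tfrac32>\tfrac12|\Delta^x(P_1)|.$$

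The halving claim therefore fails for the set $\Delta^x(P)$ when ties are allowed.

In the same example, take $\varepsilon\le\frac38$ and break ties oldest first. The second query is $2\varepsilon$, and $G_3=[-1,2\varepsilon]$. So the factor $\frac12+\varepsilon$ in Theorem 4 is attained.

Removing hidden points is safe for minimization. By convexity, $f\ge y^{\rm low}(P)$ at each of them. So either no minimizer is hidden or $x^{\rm low}(P)$ is itself a minimizer, and in both cases $G(P)$ contains a minimizer.

### B Agreement with the five-point formula

Let $x^0<\dots<x^4$ be consecutive points of $P$ with $x^2=x^{\rm low}(P)$. Write $y^i=f(x^i)$, and let $\ell$ be the secant through $x^3$ and $x^4$, with slope $a^{34}\ge0$. The points that are not hidden form $[x^1,x^3]$.

Two kinds of secants $f^{ab}$ constrain a point $x\in(x^2,x^3)$.

- If $b\le x^2$, the secant has nonpositive slope and is at most $y^2$ at $x^2$. So it is at most $y^2$ at $x$.
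- If $a\ge x^3$, the secant has slope at least $a^{34}$ and is at most $y^3$ at $x^3$. So it is at most $\ell(x)$ at $x$.

Hence $x\in\Delta^x(P)$ if and only if $\ell(x)\le y^2$. This condition is also necessary at $x=x^3$. Since $\ell(x^2)\le y^2\le\ell(x^3)$, for $a^{34}>0$ the right end of $G(P)$ is

$$x^+=x^3+\frac{y^2-y^3}{a^{34}},$$

which is Eq. (6) of OH. The left end is symmetric.

If $a^{34}=0$, then $y^2=y^3=y^4$, so $|\Delta^y(P)|=0$ and the algorithm has stopped. If $x^4$ is missing, there are no secants of the second kind and $x^+=x^3$. If $x^3$ is also missing, then $x^+=x^2$. These are the boundary cases that OH handle with virtual points.

### C Table of notation

| Symbol | Meaning |
|---|---|
| $x^q_t,\ y^q_t$ | query of iteration $t$ and its value |
| $x^{\rm low},\ y^{\rm low}$ | best point held and its value |
| $B_t$ | bracket of Δ-Bisection |
| $f^{\rm low}_t,\ f^{\rm high}_t$ | tangents at the lower and higher ends of $B_t$ |
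| $f^{ab}$ | secant through $a$ and $b$ |
| $\Delta_t,\ \Delta(P)$ | optimality regions with and without gradients |
| $\Delta^x,\ \Delta^y$ | projections of an optimality region |
| $P_t$ | points queried by Δ-Secant before iteration $t$ |
| $G_t,\ m_t$ | gap computed by Δ-Secant and its midpoint |
| $\varepsilon$ | repulsion parameter |
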